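# One Bundle for All Pairs: How Far Sheaf Effective Resistance Can Be Lowered

Claude

*Autonomous unpublished manuscript*

## Abstract

Sheaf effective resistance was proposed as a way to relieve over-squashing without rewiring, and flat vector bundles are known to decrease its total. We determine, up to a universal constant, how far any vector bundle can decrease it. Every connected graph carries a single bundle with two-dimensional stalks whose normalized minimum-energy resistance is, for all pairs of nodes at once, at most 13 times that of every bundle of every dimension. This bundle is built in polynomial time by flipping edge signs to increase a determinant. Dimension two is necessary, since one-dimensional stalks can lose a factor $\Omega(\sqrt n)$. No dimension brings the constant below $4/3$. For total resistance defined through the pseudo-inverse, dimension three is within a factor 27 of every bundle.

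## 1 Introduction

Message-passing networks have difficulty moving information across bottlenecks, and Black et al. (2023) measure this difficulty by effective resistance. Ribeiro et al. (2026) propose lowering the resistance by changing the sheaf on the graph while keeping its edges. They derive formulas for flat vector bundles and show that some flat bundle strictly decreases the total resistance. Their theory does not cover the non-flat orthogonal bundles of Neural Sheaf Diffusion (Bodnar et al., 2022).

We ask: **how low can a vector bundle bring the resistance, and how large must its stalks be?** For one pair of nodes, the answer is a small convex program. The difficulty is that different pairs have different optimal bundles. One might expect that serving all pairs requires stalks that grow with the graph. We show that, up to a constant factor, it does not.

The construction starts from an assignment of signs to the edges that is almost a local maximum of the Laplacian determinant. Local optimality turns out to certify a lower bound against every bundle, at every pair. A second stalk dimension then lets us smooth the sign changes into rotations and match that bound.

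We make four contributions:

1. We prove a pairwise lower bound on the resistance of every orthogonal bundle, independent of its dimension (Theorem 4.1).
2. We construct one two-dimensional bundle that attains this bound within a factor 13 for all pairs (Theorem 4.2).
3. We show that dimension one fails polynomially, and that no dimension makes all pairs exactly optimal (Theorem 4.3).
4. We treat the pseudo-inverse total used by Ribeiro et al., and give cubic graphs on which our bundle beats every flat bundle by a factor $\Omega(n)$ (Corollaries 4.1 and 4.2).

All proofs are in Appendix A.

## 2 Background

**Notation.** $G=(V,E)$ is a connected simple graph on $n$ nodes, with Laplacian $L_G$ and effective resistance $R(u,v)$. The standard basis of $\mathbb R^V$ is $(\mathbf e_x)$. We assume that $G$ contains a cycle. On a tree every bundle is flat, and the trivial one minimizes the resistance $R_{\mathcal F}(u,v)/d$ defined below for every pair.

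**Vector bundles.** An $O(d)$-bundle $\mathcal F$ has stalks $\mathbb R^d$ and orthogonal restriction maps $\mathcal F_{x\unlhd e}$. For an oriented edge $e=xy$, put $(\delta X)_e=\mathcal F_{x\unlhd e}X_x-\mathcal F_{y\unlhd e}X_y$ and $T_{xy}=\mathcal F_{x\unlhd e}^\top\mathcal F_{y\unlhd e}$. The Laplacian $L_{\mathcal F}=\delta^\top\delta$ satisfies
$$X^\top L_{\mathcal F}X=\sum_{xy\in E}\|X_x-T_{xy}X_y\|^2 .$$
The bundle is *flat* if $\mathcal F_{x\unlhd e}=\mathcal F_x$ does not depend on $e$.

**Sheaf effective resistance.** The *energy* of a demand $b\in\mathbb R^{nd}$ is
$$\mathcal E_{\mathcal F}(b)=\min\{\|c\|^2:\delta^\top c=b\},$$
with value $+\infty$ if there is no such $c$. By Cauchy–Schwarz, every $X$ with $X^\top L_{\mathcal F}X>0$ gives
$$\mathcal E_{\mathcal F}(b)\ge \frac{\langle b,X\rangle^2}{X^\top L_{\mathcal F}X}.\tag{1}$$
Let $b_{uv}=(\mathbf e_u-\mathbf e_v)\otimes\mathbf 1_d$. Ribeiro et al. give two definitions of resistance:
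$$R_{\mathcal F}(u,v)=\mathcal E_{\mathcal F}(b_{uv}),\qquad R^+_{\mathcal F}(u,v)=b_{uv}^\top L_{\mathcal F}^+b_{uv}.$$
The first is their Definition D.1, adapted from Hansen and Ghrist (2019), and the second is their Definition 4.1. As they do, we divide by $d$ to compare dimensions. We omit $(u,v)$ to denote the sum over unordered pairs.

Their Proposition D.1 identifies the two definitions. This is valid when $b_{uv}$ lies in the range of $L_{\mathcal F}$, in particular when $L_{\mathcal F}$ is invertible. Otherwise the first is infinite and the second discards part of the demand. For a flat bundle the range condition reads $\mathcal F_u\mathbf 1_d=\mathcal F_v\mathbf 1_d$, and then both equal $dR(u,v)$. We therefore keep the definitions apart and treat both.

**Change of frame.** Put $\xi=\mathbf 1_d/\sqrt d$. Replacing each $\mathcal F_{x\unlhd e}$ by $\mathcal F_{x\unlhd e}Q_x$, with $Q_x$ orthogonal, has the same effect on either resistance as replacing $\xi$ at $x$ by $Q_x\xi$. We may thus specify a bundle by its transports together with any unit vector at each node.

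## 3 Vector Bundles via Stable Signings

A *signing* $\sigma:E\to\{\pm1\}$ is an $O(1)$-bundle, with coboundary rows $\delta_e=\mathbf e_x-\sigma_e\mathbf e_y$ and Laplacian $L_\sigma$. The sign of a path or cycle is the product of its edge signs. The matrix $L_\sigma$ is invertible exactly when some cycle is negative (Zaslavsky, 1982).

For such a signing, let $K=L_\sigma^{-1}$ and $\eta=1/(200n)$. For a node $x$ and an edge $e=xy$, define
$$k_x=K_{xx}-\eta,\qquad z_e=\sigma_eK_{xy}-\eta,\qquad p_{xy}=k_x-z_e,\qquad \ell_e=1-p_{xy}-p_{yx}.$$

**Definition 3.1.** The signing is *stable* if $L_\sigma$ is invertible and every edge $e=xy$ satisfies
$$z_e\ell_e\le p_{xy}p_{yx},\qquad\text{equivalently}\qquad z_e\le k_xk_y-z_e^2 .\tag{2}$$

With $\eta=0$, condition (2) would say that no single sign flip increases $\det L_\sigma$. The shift by $\eta$ is there to make the search fast.

**Proposition 3.1.** Start from any signing with a negative cycle, and repeatedly flip an edge that violates (2). A stable signing is reached after $O(n^3\log n)$ flips.

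Fix a stable signing from now on. Give each edge a correlation and a length,
$$\rho_e=\frac{\max(z_e,0)}{\sqrt{k_xk_y}},\qquad w_e=-\tfrac12\log\rho_e\in(0,\infty].$$
Along a walk, correlations multiply and lengths add. Put $\theta=\exp(-2)$.

**Lemma 3.1.** Every edge has $\rho_e<1$ and $w_e\ge\ell_e$. Every cycle $C$ has $w(C)\ge1$, that is, $\rho(C)\le\theta$.

These lengths leave enough room to replace each abrupt sign change by a gradual rotation.

**Lemma 3.2.** There are unit vectors $s_x\in\mathbb R^2$ such that, for every edge $e=xy$, the angle between $s_x$ and $\sigma_es_y$ is at most $3\pi w_e$.

Let $\mathcal F^\star$ be the $O(2)$-bundle with transports $\sigma_eI_2$ and unit vectors $s_x$. Its Laplacian is invertible, so the two definitions agree:
$$\tfrac12R_{\mathcal F^\star}(u,v)=\tfrac12R^+_{\mathcal F^\star}(u,v)=K_{uu}+K_{vv}-2K_{uv}\langle s_u,s_v\rangle.\tag{3}$$

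**Example 3.1.** On the $n$-cycle, the signing with one negative edge is stable, with $K_{xx}=n/4$ and $\sigma_eK_{xy}=n/4-1/2$. As a one-dimensional bundle, it gives resistance $n-1$ to the two ends of the negative edge. If $s_x$ turns by $\pi/n$ per edge, then (3) equals $1+O(1/n)$ for all adjacent pairs.

## 4 Optimal Sheaf Effective Resistance

Our benchmark allows a different bundle, of any dimension, for each pair.

**Definition 4.1.** $R^*(u,v)$ is the infimum of $R_{\mathcal F}(u,v)/d$ over all $d$ and all $O(d)$-bundles $\mathcal F$.

Call a list of nonnegative numbers *polygonal* if no entry exceeds the sum of the others.

**Proposition 4.1.** $R^*(u,v)$ is the minimum of $\sum_ea_e^2$ over all $a\in\mathbb R_{\ge0}^E$ such that, at each node $x$, the list $(a_e)_{e\ni x}$ is polygonal, after appending an entry $1$ if $x\in\{u,v\}$. The infimum is attained with $d=2$.

One stable signing describes all these optima. For $u\neq v$, let $r$ be the largest value of $\rho(P)$ over paths $P$ from $u$ to $v$, and set
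$$\Lambda(u,v)=\bigl(1-\max\{r,2\theta\}\bigr)(k_u+k_v).$$
Roughly, $k_u$ is the cost of absorbing a unit current from $u$ in negative cycles. The first factor is the discount available when $u$ and $v$ are joined by a strongly correlated path.

**Theorem 4.1.** Let $\mathcal F$ be any $O(d)$-bundle, let $\xi_u,\xi_v\in\mathbb R^d$ be unit vectors, and let $\alpha\ge\beta\ge0$. Then
$$\mathcal E_{\mathcal F}(\alpha\,\mathbf e_u\otimes\xi_u-\beta\,\mathbf e_v\otimes\xi_v)\ \ge\ \max\Bigl\{\tfrac12\beta^2\Lambda(u,v),\ \tfrac37(\alpha-\beta)^2K_{uu}\Bigr\}.$$

Taking $\beta=0$ shows that $(L_{\mathcal F}^{-1})_{uu}\succeq\frac37K_{uu}I_d$ whenever $L_{\mathcal F}$ is invertible. So at every node, plain signs come within a factor $7/3$ of the smallest Green's function of any bundle. Taking $\alpha=\beta=1$ gives the first inequality of our main result.

**Theorem 4.2.** For all $u\ne v$,
$$\tfrac12\Lambda(u,v)\ \le\ R^*(u,v)\ \le\ \tfrac12R_{\mathcal F^\star}(u,v)\ \le\ \tfrac{13}2\Lambda(u,v).$$
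In particular, for every $d$, every $O(d)$-bundle $\mathcal F$ and every pair,
$$\frac{R_{\mathcal F^\star}(u,v)}2\le13\,\frac{R_{\mathcal F}(u,v)}d .$$

Neither the second dimension nor the constant factor can be removed.

**Theorem 4.3.**

1. For infinitely many $n$, there is a graph on $n$ nodes on which every $O(1)$-bundle has a pair with $R_{\mathcal F}(u,v)\ge\frac15\sqrt n\,R^*(u,v)$.
2. For every $\varepsilon>0$, there is a graph on which every bundle of every dimension has a pair with $R_{\mathcal F}(u,v)/d\ge(\frac43-\varepsilon)R^*(u,v)$.

We turn to the pseudo-inverse total, which is the quantity tracked in the experiments of Ribeiro et al.

**Corollary 4.1.** For every $O(d)$-bundle $\mathcal F$, there is an $O(3)$-bundle $\mathcal F'$ with $R^+_{\mathcal F'}/3\le27\,R^+_{\mathcal F}/d$. Up to a change of frame, $\mathcal F'$ has transports $\operatorname{diag}(1,\sigma_e,\sigma_e)$, which do not depend on $\mathcal F$.

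Flat bundles can be very far from this optimum.

**Corollary 4.2.** If $G$ has minimum degree at least 3, then all pairs satisfy
$$\tfrac12R_{\mathcal F^\star}(u,v)\le5\Bigl(\frac1{\deg u}+\frac1{\deg v}\Bigr).$$
On the prism $C_{n/2}\times K_2$, this gives $R^+_{\mathcal F^\star}/2\le\frac53n^2$, while every flat bundle has $R^+_{\mathcal F}/d\ge n^3/(16\pi^2)$.

**Remark 4.1 (Resistance and sensitivity).** Let $\hat A_{\mathcal F}$ be the normalized adjacency operator of a fixed bundle, and $\hat A$ that of the graph. The block $(\hat A_{\mathcal F}^j)_{uv}$ is a weighted sum of orthogonal matrices, one for each walk, with total weight $(\hat A^j)_{uv}$. Its norm is therefore at most $(\hat A^j)_{uv}$. This is the classical diamagnetic inequality. By Corollary 4.2, every cubic graph has a bundle of bounded resistance, whatever its bottlenecks, yet that bundle increases no block norm of linear propagation. Low sheaf resistance alone does not certify that over-squashing has been relieved.

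> **Conclusion.** Up to a constant factor, all the resistance reduction available to vector bundles is achieved by one explicit bundle with two-dimensional stalks.

## 5 Related Work

**Resistance for sheaves and connections.** Chung et al. (2014), Hansen and Ghrist (2019) and Cloninger et al. (2023) study the resistance of a given connection or sheaf. We use the maximum principle and the splitting theorem of the last paper. The closest result on optimizing the bundle is Proposition 4.3 of Ribeiro et al. (2026), which gives a strict decrease of the total for flat bundles. We know of no earlier bundle that is near-optimal for all pairs.

**Signings and determinants.** Lieb and Loss (1993) maximize the determinant of the hopping matrix over magnetic fluxes on planar bipartite graphs. Marcus et al. (2015) prove that some signing has largest adjacency eigenvalue at most the spectral radius of the universal cover. Jadbabaie et al. (2026) and Xu (2026) give polynomial-time signing algorithms whose analyses use determinants.

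On regular graphs of degree at least 3, those spectral bounds already give signings of bounded resistance, so the qualitative content of Corollary 4.2 for such graphs follows from them. They do not give a pairwise comparison with the best bundle on an arbitrary graph. Our search is in the spirit of determinant exchange in optimal design (Fedorov, 1972), and Lemma A.2 uses standard facts about flows on trees (Lyons and Peres, 2016).

## 6 Conclusions

We bounded the resistance of every vector bundle from below and matched the bound, for all pairs at once, in the smallest possible stalk dimension.

**Future works.** The best constant in Theorem 4.2 lies between $4/3$ and $13$. Its value is open, as is its dependence on the dimension allowed for $\mathcal F^\star$.

**Limitations.** For competitors with singular Laplacian under the pseudo-inverse definition, we control the total and not each pair. We consider only orthogonal restriction maps. Some normalization is unavoidable, because multiplying all maps by $t$ divides every resistance by $t^2$. We make no claim about the accuracy of trained networks.

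**Computational Complexity.** Each flip is a rank-two update of $K$, costing $O(n^2)$ arithmetic operations. The proof of Lemma 3.2 is a greedy procedure. Hence $\mathcal F^\star$ is computed in polynomial time, counting elementary real functions at unit cost.

## A Proofs and verifications

When an edge $e=xy$ is fixed, we abbreviate $z=z_e$, $\ell=\ell_e$, $p=p_{xy}$ and $q=p_{yx}$. The two forms of (2) agree because $k_xk_y-z^2=z-z\ell+pq$.

### A.1 Stable signings

**Lemma A.1.** Every signing with invertible Laplacian has the following properties.

- (a) $p_{xy}\ge0$, $\ \sum_{y\sim x}p_{xy}=1$, and $k_x\ge\frac{199}{200}K_{xx}>0$.
- (b) $\ell_e\ge0$. If $e$ lies on a positive cycle $C$, then $\ell_e\ge1/|C|$. Every subgraph $H$ satisfies $\sum_{e\in H}\ell_e\ge|E(H)|-|V(H)|$.
- (c) A path $P$ from $u$ to $v$ with sign $\chi$ gives $K_{uu}+K_{vv}-2\chi K_{uv}\le|P|$. A negative cycle $C$ through $x$ supports a cochain $c$ with $\delta^\top c=\mathbf e_x$ and $\|c\|^2=|C|/4$.

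*Proof.* (a) Note that $p_{xy}=K_{xx}-\sigma_eK_{xy}$. The sum is $(L_\sigma K)_{xx}=1$. The function $y\mapsto|K_{yx}|$ is subharmonic away from $x$, so it attains its maximum at $x$, which gives $p_{xy}\geq0$. Finally, $K_{xx}\ge1/(L_\sigma)_{xx}\ge1/n$.

(b) The number $\ell_e=1-\delta_e^\top K\delta_e$ is a diagonal entry of the orthogonal projection onto $\ker\delta^\top$. A positive cycle supports a vector of this kernel with entries $\pm1$. The kernel vectors supported on $H$ form a space of dimension at least $|E(H)|-|V(H)|$.

(c) With suitable signs, $\sum_{e\in P}\pm\delta_e$ telescopes to $\mathbf e_u-\chi\mathbf e_v$. Around a negative cycle, it telescopes to $2\mathbf e_x$. ∎

**Proof of Proposition 3.1.** Flipping $e=xy$ adds $2\sigma_e(\mathbf e_x\mathbf e_y^\top+\mathbf e_y\mathbf e_x^\top)$ to $L_\sigma$. This multiplies the determinant by
$$(1+2\sigma_eK_{xy})^2-4K_{xx}K_{yy}=1+4(z\ell-pq)+4\eta\ell .$$
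Suppose that $e$ violates (2). Then $z\ell>pq\ge0$, so $\ell>0$. The Laplacian $L'$ of $G-e$ has determinant $\ell\det L_\sigma>0$, so each component of $G-e$ contains a negative cycle.

From any node, send a unit current along a shortest path to such a cycle and absorb it there. By Lemma A.1(c), this bounds each diagonal entry of $L'^{-1}$ by $n$. The Sherman–Morrison formula gives
$$\ell=\frac1{1+\delta_e^\top L'^{-1}\delta_e}\ge\frac1{4n+1}.$$
Each flip therefore multiplies the determinant by at least $1+1/(250n^2)$. The determinant starts as a positive integer and is at most $n^n$ by Hadamard's inequality. ∎

**Proof of Lemma 3.1.** If $z\le0$, then $\rho_e=0$ and $w_e=\infty$. Suppose $z>0$, and put $\tau=(\sqrt{z+1}+\sqrt z)^2>1$. By (2), $k_xk_y\ge z(z+1)$, so
$$\rho_e\le\sqrt{\frac z{z+1}}=\frac{\tau-1}{\tau+1},\qquad w_e\ge\frac12\log\frac{\tau+1}{\tau-1}\ge\frac1\tau .$$
If $\ell>0$, then (2) also gives
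$$\tau-2+\frac1\tau=4z\le\frac{4pq}\ell\le\frac{(1-\ell)^2}{\ell}=\frac1\ell-2+\ell .$$
Since $t+1/t$ increases for $t\ge1$, we obtain $\tau\le1/\ell$. Hence $w_e\ge\ell_e$.

It now suffices to show that $w_e\ge1/|C|$ for every cycle $C$ containing $e$. For positive $C$, this follows from Lemma A.1(b). For negative $C$, the path $C-e$ has sign $-\sigma_e$, so Lemma A.1(c) gives
$$\tau-1=2z+2\sqrt{z(z+1)}\le2z+k_x+k_y\le|C|-1 .\qquad∎$$

**Proof of Lemma 3.2.** We prove the statement for every subgraph $H$ of $G$, by induction on its number of edges. The case of no edges is trivial. If $H$ has a node $x$ of degree one, delete its edge $e=xy$, apply induction, and reset $s_x=\sigma_es_y$.

Otherwise $H$ has a component $H'$ of minimum degree at least 2. Call a path, possibly closed, a *thread* if its interior nodes have degree 2 in $H$. We claim that some thread has length $w\ge1/3$. If $H'$ is a cycle, this follows from Lemma 3.1.

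If $H'$ is not a cycle, its edges split into $m'$ threads joining its $n'$ nodes of degree at least 3. Then $2m'\ge3n'$. By Lemmas A.1(b) and 3.1,
$$m'\le3(m'-n')=3\bigl(|E(H')|-|V(H')|\bigr)\le3\sum_{e\in H'}w_e,$$
which proves the claim.

Delete the edges of this thread and apply induction. Its interior nodes are now isolated, so we may reset their vectors. Transporting the vector at one end along the thread misses the vector at the other end by an angle of at most $\pi$. Distribute this angle among the edges in proportion to $w_e$, or put all of it on an edge with $w_e=\infty$. Each edge receives at most $3\pi w_e$. ∎

### A.2 The lower bound

Let $\mathcal T_u$ be the tree of non-backtracking walks starting at $u$, in which a walk $\gamma$ is the parent of its one-step extensions $\gamma y$. For $\gamma=(x_0,\dots,x_j)$ with $x_0=u$, define
$$\psi(\gamma)=k_u\prod_{i<j}\frac{\max(z_{x_ix_{i+1}},0)}{k_{x_i}}=\sqrt{k_uk_{x_j}}\;\rho(\gamma).$$
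Since $p_{xy}\ge0$, the function $\psi$ never increases when a walk is extended. A non-backtracking walk that repeats a node traverses a cycle $C$, along which $\psi$ is multiplied by $\rho(C)\le\theta$. Hence
$$\psi(\gamma)\le\theta k_u\quad\text{whenever $\gamma$ repeats a node.}\tag{4}$$
For a function $f$ on a union of such trees, let $D(f)$ be the sum of its squared differences over tree edges.

**Lemma A.2.** If $\theta k_u\le t\le k_u$, then $f=\max(\psi-t,0)$ has finite support in $\mathcal T_u$, and $D(f)\le k_u-t$.

*Proof.* The support is finite by (4). For a walk $\gamma$ ending at $x$, give the tree edge from $\gamma$ to $\gamma y$ the current
$$I(\gamma y)=\psi(\gamma)\,p_{xy}/k_x\ \ge\ \psi(\gamma)-\psi(\gamma y).$$
The root emits total current 1. The node $\gamma y$ emits
$$\psi(\gamma y)\frac{1-q}{k_y}=\psi(\gamma)\frac{\max(z,0)(1-q)}{k_xk_y}\le I(\gamma y),$$
because stability gives
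$$z(1-q)=z\ell+zp\le pq+zp=p\,k_y.\tag{5}$$
So no other node emits more than it receives. Consequently, a set of tree edges, none of which descends from another, carries total current at most 1.

For $t<s<k_u$, the edges with $\psi(\gamma)>s\ge\psi(\gamma y)$ form such a set. Therefore
$$D(f)\le\sum I(\gamma y)\bigl(f(\gamma)-f(\gamma y)\bigr)=\int_t^{k_u}\ \sum_{\psi(\gamma)>s\ge\psi(\gamma y)}I(\gamma y)\,ds\le k_u-t .\qquad∎$$

The next lemma turns a function on the trees into a test vector for an arbitrary bundle.

**Lemma A.3.** Let $\mathcal F$ be any bundle, and let $f\ge0$ be finitely supported on the disjoint union $\mathcal T_u\sqcup\mathcal T_v$. Choose a unit vector at each root, and transport it along each walk $\gamma$ to obtain $\zeta_\gamma$. Among the walks ending at $x$, let $\gamma_1$ and $\gamma_2$ have the largest and second largest values of $f$, and put
$$X_x=\bigl(f(\gamma_1)-f(\gamma_2)\bigr)\zeta_{\gamma_1}.$$
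Then $X^\top L_{\mathcal F}X\le2D(f)$.

*Proof.* For a finite list of at least two unit vectors $\zeta_i$, consider
$$\Phi(a)=\sum_i\max\Bigl(a_i-\max_{j\ne i}a_j,\,0\Bigr)\zeta_i .$$
This map is continuous. On each cone where the order of the coordinates is fixed, it is linear with operator norm $\sqrt2$. Hence it is $\sqrt2$-Lipschitz.

Fix an edge $xy$ of $G$. Each walk ending at $x$ has exactly one tree neighbor ending at $y$: its parent if it arrived from $y$, and its extension by $y$ otherwise. So the tree edges above $xy$ form a perfect matching between walks $\gamma$ ending at $x$ and walks $\gamma'$ ending at $y$. Matched walks satisfy $\zeta_\gamma=T_{xy}\zeta_{\gamma'}$.

Thus $X_x$ and $T_{xy}X_y$ are values of the same map $\Phi$, and
$$\|X_x-T_{xy}X_y\|^2\le2\sum_{\text{matched }\gamma,\gamma'}\bigl(f(\gamma)-f(\gamma')\bigr)^2 .$$
Summing over the edges of $G$ proves the lemma. ∎

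**Proof of Theorem 4.1.** Write $b$ for the demand, and put $S=k_u+k_v$ and $\kappa=r\sqrt{k_uk_v}$. The number $\kappa$ is the largest value of $\psi$ on paths from $u$ to $v$, and also on paths from $v$ to $u$. In particular, $\kappa\le\min(k_u,k_v)$.

Let $t_u=\max(\kappa,\theta k_u)$ and $t_v=\max(\kappa,\theta k_v)$. If $\kappa\ge\theta\max(k_u,k_v)$, then $t_u+t_v=2\kappa\le rS$. Otherwise $t_u+t_v\le2\theta S$. In both cases,
$$A:=S-t_u-t_v\ge\Lambda(u,v)>0 .$$

Apply Lemma A.3 with root vectors $\xi_u$ and $-\xi_v$. Take $f=\max(\psi-t_u,0)$ on $\mathcal T_u$ and $f=\max(\psi-t_v,0)$ on $\mathcal T_v$. By (4) and the choice of $\kappa$, the function $f$ vanishes on every walk of positive length that ends at $u$ or $v$. Therefore
$$X_u=(k_u-t_u)\xi_u,\qquad X_v=-(k_v-t_v)\xi_v,$$
and $\langle b,X\rangle\ge\beta A$. Lemmas A.2 and A.3 give $X^\top L_{\mathcal F}X\le2A$. By (1), $\mathcal E_{\mathcal F}(b)\ge\beta^2A/2$. (If $X^\top L_{\mathcal F}X=0$ and $\langle b,X\rangle>0$, the energy is infinite.)

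For the second bound, take $f=\max(\psi-\theta k_u,0)$ on $\mathcal T_u$ and $f=0$ on $\mathcal T_v$. Put $A'=(1-\theta)k_u$. Then $X_u=A'\xi_u$, $\|X_v\|\le A'$ and $X^\top L_{\mathcal F}X\le2A'$. By (1),
$$\mathcal E_{\mathcal F}(b)\ge\tfrac12(\alpha-\beta)^2A'\ge\tfrac{1-\theta}2\cdot\tfrac{199}{200}(\alpha-\beta)^2K_{uu}\ge\tfrac37(\alpha-\beta)^2K_{uu}.\qquad∎$$

### A.3 Matching the lower bound

**Proof of Proposition 4.1.** Suppose $\delta^\top c=(\mathbf e_u-\mathbf e_v)\otimes\xi$, and put $a_e=\|c_e\|$. At each node, the vectors $\pm\mathcal F_{x\unlhd e}^\top c_e$ have lengths $a_e$ and sum to $\xi$, $-\xi$ or $0$. The triangle inequality makes each list polygonal.

Conversely, a polygonal list consists of the side lengths of a closed, possibly degenerate, plane polygon. At each node we can therefore choose plane vectors of lengths $a_e$ that sum to the required demand. Set $c_e=a_e\xi$, and choose each rotation $\mathcal F_{x\unlhd e}$ so that $\pm\mathcal F_{x\unlhd e}^\top c_e$ is the chosen vector. ∎

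**Proof of Theorem 4.2.** Only the last inequality remains. Let $U$ be the quantity in (3), and keep $S$ and $\kappa$ as above. Put $\hat S=K_{uu}+K_{vv}$, so that $2|K_{uv}|\le\hat S\le\frac{200}{199}S$.

If $r\le0.69$, then $\Lambda(u,v)\ge0.31S$, and $U\le2\hat S\le\frac{13}2\Lambda(u,v)$.

Suppose $r>0.69$, so that $\Lambda(u,v)=(1-r)S$. Let $P=(x_0,\dots,x_j)$ be a path from $u$ to $v$ with $\rho(P)=r$, and let $\chi$ be its sign. By Lemma A.1(c) and Lemma 3.2,
$$U=(\hat S-2\chi K_{uv})+\chi K_{uv}\|s_u-\chi s_v\|^2\le|P|+\frac{\hat S}2\Bigl(\frac{3\pi}2\log\frac1r\Bigr)^2.\tag{6}$$

To bound $|P|$, put $a_i=\psi(x_0,\dots,x_i)$ and $b_i=\psi(x_j,\dots,x_i)$. Then $a_i$ decreases from $k_u$ to $\kappa$, and $b_i$ increases from $\kappa$ to $k_v$. On the edge $xy=x_ix_{i+1}$ we have $z>0$, and
$$a_ib_{i+1}=\kappa k_xk_y/z,\qquad a_{i+1}b_i=\kappa z .$$
By (2), it follows that
$$\kappa\le a_ib_{i+1}-a_{i+1}b_i\le k_v(a_i-a_{i+1})+k_u(b_{i+1}-b_i).$$
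Summing over $i$ gives $|P|\kappa\le2k_uk_v-\kappa S$, so
$$|P|\le\frac{2\sqrt{k_uk_v}}r-S\le\frac{1-r}r\,S .$$
Substituting this into (6) and using $\log^2r\le(1-r)^2/r$, we obtain
$$U\le(1-r)\hat S\cdot\frac{1+\frac{9\pi^2}8(1-r)}r\le6.44\,(1-r)\hat S\le\tfrac{13}2\Lambda(u,v).\qquad∎$$

### A.4 Optimality and consequences

**Proof of Theorem 4.3.** Take an $N$-cycle. Join one of its nodes $u$ to a new node $o$ by a path with $M$ edges, and attach $M$ triangles at $o$. Then $n=N+3M$.

If all cycles are made negative, Lemma A.1(c) absorbs a unit current at a cycle node $x$ with energy $N/4$. Splitting a unit current at $o$ equally among the triangles costs $3/(4M)$. Hence
$$R^*(x,o)\le\frac N4+\frac3{4M}.$$
Also $R^*\le R$ for every pair. All test vectors below vanish at $o$ and on the triangles. Along the connecting path, they are obtained by transporting $X_u$ and scaling it linearly down to zero, which costs $\|X_u\|^2/M$.

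*Part 1.* Let $N=2j+1\ge3$ and $M=N^2$, so that $n\le4N^2$. Consider any $O(1)$-bundle $\mathcal F$.

If every edge of the $N$-cycle is positive, take $X=1$ on the cycle. By (1), $R_{\mathcal F}(u,o)\ge N^2$, whereas $R^*(u,o)\le N$.

Otherwise some edge $xy$ of the cycle is negative. Put $X_x=1$ and $X_y=-1$. Along both arcs, transport these values and scale them linearly to zero at the node opposite $xy$. Then $X^\top L_{\mathcal F}X\le2/j+1/M\le3/j$. By (1), $R_{\mathcal F}(x,y)\ge4j/3$, whereas $R^*(x,y)\le1$.

In both cases the ratio is at least $4N/9\ge\sqrt n/5$.

*Part 2.* Let $N=4$, let $v$ be opposite to $u$, and put $\mu=1+1/M$. The pairs $(u,o)$, $(v,o)$ and $(u,v)$ all have $R^*\le\mu$.

Given any bundle, let $T_1,T_2$ be the transports from $v$ to $u$ along the two sides of the cycle. Put $B=(T_1+T_2)/(2\mu)$, so that $\|B\|<1$. Extending arbitrary values $X_u,X_v$ by linear interpolation along both sides gives
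$$X^\top L_{\mathcal F}X\le\mu\bigl(\|X_u\|^2+\|X_v\|^2-2\langle X_u,BX_v\rangle\bigr).$$
Optimize (1) over $X_u$ and $X_v$. A demand with values $g,g'$ at $u,v$, and any value at $o$, then has energy at least
$$\frac1\mu\begin{pmatrix}g\\g'\end{pmatrix}^{\!\top}\begin{pmatrix}I&-B\\-B^\top&I\end{pmatrix}^{-1}\begin{pmatrix}g\\g'\end{pmatrix}.$$
Let $c_i$ be the singular values of $B$. Let $\alpha_i$ and $\beta_i$ be the coordinates of $\xi$ in its left and right singular bases. Then
$$\frac{R_{\mathcal F}(u,o)+R_{\mathcal F}(v,o)+4R_{\mathcal F}(u,v)}d\ge\frac1\mu\sum_i\frac{5(\alpha_i^2+\beta_i^2)-8c_i\alpha_i\beta_i}{1-c_i^2}\ge\frac8\mu .$$
The last step uses $2\alpha_i\beta_i\le\alpha_i^2+\beta_i^2$ and $5-4c-4(1-c^2)=(1-2c)^2\ge0$. So one of the three pairs has ratio at least $4/(3\mu^2)$. Now take $M$ large. ∎

**Proof of Corollary 4.1.** After a change of frame, every bundle is the direct sum of a trivial bundle and a bundle $\mathcal F_1$ with invertible Laplacian, either of which may have dimension zero (Cloninger et al., 2023, Theorem 2.9). Write the unit vector at $x$ as $(a_x,b_x)$ accordingly, and put $y_x=(L_G^+)^{1/2}\mathbf e_x$. Then
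$$R^+_{\mathcal F}(u,v)/d=\|y_u\otimes a_u-y_v\otimes a_v\|^2+\mathcal E_{\mathcal F_1}(\mathbf e_u\otimes b_u-\mathbf e_v\otimes b_v).\tag{7}$$
Let $\mathcal F'$ have transports $\operatorname{diag}(1,\sigma_e,\sigma_e)$ and unit vectors $(\epsilon_x\|a_x\|,\ \|b_x\|s_x)$, with signs $\epsilon_x$ chosen below. We compare the two terms of (7) separately.

For the second term, suppose $\alpha=\|b_u\|\ge\beta=\|b_v\|$, and write $\mathcal E_1$ for its value under $\mathcal F$. The corresponding demand for $\mathcal F'$ is
$$\beta(\mathbf e_u\otimes s_u-\mathbf e_v\otimes s_v)+(\alpha-\beta)\,\mathbf e_u\otimes s_u .$$
By the triangle inequality and Theorems 4.1 and 4.2, its energy is at most
$$\Bigl(\beta\sqrt{\tfrac{13}2\Lambda(u,v)}+(\alpha-\beta)\sqrt{K_{uu}}\Bigr)^2\le\bigl(\sqrt{13}+\sqrt{7/3}\bigr)^2\mathcal E_1\le27\,\mathcal E_1 .$$

Let $W$ be the sum of the first term over all pairs. By averaging, some node $o$ satisfies
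$$\sum_u\|y_u\otimes a_u-y_o\otimes a_o\|^2\le2W/n.$$
Let $\epsilon_u=1$ if $\langle y_u,y_o\rangle\ge0$ and $\epsilon_u=-1$ otherwise, and put $y'_u=\epsilon_u\|a_u\|y_u$. Cauchy–Schwarz gives $\|y'_u-y'_o\|\le\|y_u\otimes a_u-y_o\otimes a_o\|$. Hence
$$\sum_{u<v}\|y'_u-y'_v\|^2\le n\sum_u\|y'_u-y'_o\|^2\le2W .$$
Adding the two comparisons proves the corollary. ∎

**Proof of Corollary 4.2.** Put $c_{xy}=p_{xy}/k_x\ge0$, and let $\hat c$ be the sum of $c_{yy'}$ over the neighbors $y'\neq x$ of $y$. Dividing (5) by $k_xk_y$ gives
$$c_{xy}\ge\frac{\hat c}{1+\hat c}.$$
If some $c_{xy}$ vanished, then $c$ would vanish along every non-backtracking continuation of $xy$. This would produce a cycle with $\rho(C)=1$, contradicting Lemma 3.1.

So the minimum $c$ over all oriented edges is positive. It satisfies $c\ge2c/(1+2c)$, which forces $c\ge1/2$. Therefore $1/k_u=\sum_yc_{uy}\ge(\deg u)/2$. By (3),
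$$\tfrac12R_{\mathcal F^\star}(u,v)\le2(K_{uu}+K_{vv})\le\tfrac{800}{199}\Bigl(\frac1{\deg u}+\frac1{\deg v}\Bigr).$$
Summing over pairs gives the upper bound for the prism.

For a flat bundle, Theorem 4.2 of Ribeiro et al. (2026) states that
$$R^+_{\mathcal F}=dn\operatorname{Tr}L_G^+-\langle M,L_G^+\rangle_F,\qquad M_{uv}=\mathbf 1_d^\top\mathcal F_u^\top\mathcal F_v\mathbf 1_d .$$
The matrix $M$ is positive semidefinite with trace $dn$. Let $0=\lambda_1<\lambda_2\le\lambda_3\le\cdots$ be the eigenvalues of $L_G$. Then
$$R^+_{\mathcal F}/d\ge n\operatorname{Tr}L_G^+-n/\lambda_2\ge n/\lambda_3 .$$
On the prism, $2-2\cos(4\pi/n)$ is an eigenvalue of multiplicity at least two, so $\lambda_3\le16\pi^2/n^2$. ∎
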